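# KL-Regularized Kernel Bandits: Minimax Regret from Regression to Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit problems in which the reward function has bounded norm in a *reproducing kernel Hilbert space* (RKHS), and each policy is charged $1/\lambda$ times its KL divergence from a reference policy. The minimax regret is known for finitely many unstructured arms, but to our knowledge it has remained open under function approximation. We give lower and upper bounds for every kernel. They agree up to logarithmic factors in the regret and in $\lambda$, apart from a covering factor at short horizons that cannot be removed in general. For the Matérn-$\nu$ kernel in dimension $d$, the minimax regret over $T$ rounds is
$$\tilde\Theta\Big(\min\Big\{\lambda T^{\frac{d}{2\nu+2d}}+\lambda^{1+\frac d\nu},\ T^{\frac{\nu+d}{2\nu+d}}\Big\}\Big),$$
which has a regression phase, a horizon-free search phase, and an optimization phase. For linear rewards with unrestricted action sets and $T\ge d^2$, it is $\tilde\Theta(d\min\{\lambda,\sqrt T\})$, improving the known $\tilde O(\lambda d^2)$ bound by a factor of $d$. The upper bounds also hold with contexts and need no coverage assumption.

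## 1 Introduction

Maximizing a reward minus a KL penalty is a standard objective in the fine-tuning of language models (Ouyang et al. 2022) and in maximum entropy reinforcement learning (Haarnoja et al. 2018). Given a reward $f$, a reference policy $\rho$, and a penalty weight $1/\lambda$, the optimal policy is the Gibbs distribution proportional to $e^{\lambda f}\rho$. When $f$ is learned from noisy bandit feedback, the curvature of the penalty can bring the regret far below $\sqrt T$. With $m$ unstructured arms, the minimax regret is $\tilde\Theta(\min\{\lambda m,\sqrt{mT}\})$ (Ji et al. 2026).

In applications the action space is too large to enumerate, and $f$ must be modeled. The general upper bound in this case (Zhao et al. 2025) multiplies two measures of model complexity, and is not matched by a lower bound even for linear models. For an RKHS, one might expect to replace $m$ by the maximum information gain $\gamma(T)$, as in unregularized kernel bandits. This would give $\min\{\lambda\gamma(T),\sqrt{T\gamma(T)}\}$.

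In this paper, we determine the minimax regret, and show that this expression can be too large by a power of $T$. Table 1 lists the main special cases.

| Kernel | Range of $\lambda\ge1$ | Minimax regret |
|---|---|---|
| Matérn-$\nu$ | $\lambda\le T^{\frac{\nu}{2\nu+2d}}$ | $\tilde\Theta\big(\lambda T^{\frac{d}{2\nu+2d}}\big)$ |
| Matérn-$\nu$ | $T^{\frac{\nu}{2\nu+2d}}\le\lambda\le T^{\frac{\nu}{2\nu+d}}$ | $\tilde\Theta\big(\lambda^{1+\frac d\nu}\big)$ |
| Matérn-$\nu$ | $\lambda\ge T^{\frac{\nu}{2\nu+d}}$ | $\tilde\Theta\big(T^{\frac{\nu+d}{2\nu+d}}\big)$ |
| Linear, $T\ge d^2$ | all | $\tilde\Theta\big(d\min\{\lambda,\sqrt T\}\big)$ |

*Table 1: Rates given by Theorem 2 and Corollary 2. A tilde hides powers of $\log(\lambda T)$.*

The three Matérn phases can be read as follows:

- **Regression.** For small $\lambda$, the regret is $\lambda$ times the cumulative squared error of nonparametric regression. Its exponent $\frac{d}{2\nu+2d}$ is below the exponent $\frac{d}{2\nu+d}$ of the information gain. If $\lambda\le T^{a}$ for a fixed $a<\frac{\nu}{2\nu+2d}$, our bounds match up to constants.
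- **Search.** For intermediate $\lambda$, the main cost is that of finding or ruling out narrow peaks of height about $1/\lambda$. This cost is paid once. Up to logarithms, the regret stays flat while $T$ grows from $\lambda^{2+d/\nu}$ to $\lambda^{2+2d/\nu}$.
- **Optimization.** For large $\lambda$, the horizon ends before the search does, and the regret is that of unregularized Bayesian optimization.

The phases arise because two notions of error matter. An error in $f$ well above $1/\lambda$ can move most of the mass of the Gibbs distribution, even if it occurs on a small set. Errors below $1/\lambda$ matter only through their mean square. A learner therefore needs nearly uniform accuracy down to the scale $1/\lambda$, and only $L^2$ accuracy below it.

## 2 Related Work

**KL-regularized bandits.** Xiong et al. (2024) gave $\sqrt T$-type guarantees for this objective. Zhao et al. (2024) obtained fast sample complexity rates under coverage assumptions. Zhao et al. (2025) proved that optimism has regret $O(\lambda\, d_{\mathcal R}\log(N_{\mathcal R}T))$, where $d_{\mathcal R}$ is an eluder-type dimension and $N_{\mathcal R}$ is the size of the reward class. After discretization, this is $\tilde O(\lambda d^2)$ for linear rewards. Ji et al. (2026) gave nearly matching bounds for unstructured arms. The last two papers are the closest to ours, and Appendix C compares them with our results.

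**Kernel bandits.** Without regularization, regret bounds are expressed through the information gain (Srinivas et al. 2010). Valko et al. (2013) attain $\tilde O(\sqrt{T\gamma(T)})$ on finite action sets using the layered data sets of Auer (2002), which we also use. Nearly matching lower bounds are due to Scarlett, Bogunovic, and Cevher (2017) for Matérn kernels, and to Ma and Scarlett (2026) for general kernels. Estimates of the information gain are given by Vakili, Khezeli, and Picheny (2021) and by Janz, Akhavan, and Tsybakov (2026).

**Regression and surrogates.** Reductions from contextual bandits to online regression are developed by Foster and Rakhlin (2020). The online regression rate for Sobolev kernels is studied by Zadorozhnyi et al. (2021). Fitting a Gaussian process surrogate to accuracy $O(1/\lambda)$, and then correcting it with samples from its Gibbs distribution, is a technique that Cai and Scarlett (2024) use to estimate normalizing constants. Our algorithm has these two parts as well. Here the correction is a function, and the samples that build the surrogate are charged their KL cost.

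## 3 Problem Setup

Let $\mathcal X$ be a standard Borel space and $k$ a measurable kernel with $k(x,x)\le1$. Write $\mathcal H$ for its RKHS and $\phi(x)=k(x,\cdot)$. A reward function with $\|f\|_{\mathcal H}\le1$ and probability measures $\rho_1,\dots,\rho_T$ on $\mathcal X$ are fixed in advance. In round $t$:

- The learner sees $\rho_t$ and chooses a probability measure $\pi_t$.
- It observes $x_t\sim\pi_t$ and $y_t=f(x_t)+z_t$, with independent noise $z_t\sim\mathcal N(0,1)$.

The objective $J_t(\pi)=\int f\,d\pi-\frac1\lambda \mathrm{KL}(\pi\|\rho_t)$ has maximum $\frac1\lambda\log\int e^{\lambda f}d\rho_t$, attained at $\pi_t^*\propto e^{\lambda f}\rho_t$. The regret is
$$R_T=\sum_{t=1}^T\big(J_t(\pi_t^*)-J_t(\pi_t)\big)=\frac1\lambda\sum_{t=1}^T\mathrm{KL}(\pi_t\|\pi_t^*).\tag{1}$$
The minimax regret $R^*$ is the infimum over algorithms of the supremum of $\mathbb E[R_T]$ over $f$ and $(\rho_t)$.

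Contextual bandits are the case in which $x$ is a context-action pair and $\rho_t$ is the reference policy at the $t$-th context. Independent random contexts are covered by conditioning on them. The minimax regret is monotone in the norm bound and the noise level, so by rescaling, other constant values of these affect $R^*$ and $\lambda$ only by constant factors.

We assume $\lambda\ge1$ and $T\ge3$, and set $\iota=12\log(2\lambda T)$. The letters $c,C$ denote positive universal constants. In statements about the Matérn kernel, they may depend on $\nu$, $d$ and the length-scale.

For real $n\ge0$, define the information gain and the effective dimension by
$$\gamma(n)=\sup\log\det\Big(I+\frac nN\mathbf K\Big),\qquad D(n)=\sup\operatorname{tr}\Big[\frac nN\mathbf K\Big(I+\frac nN\mathbf K\Big)^{-1}\Big].$$
The suprema are over all $N\ge1$ and all kernel matrices $\mathbf K$ of $N$ points. Restricting to $N=n$ gives twice the usual maximum information gain. The function $\gamma$ is non-decreasing and $\gamma(n)/n$ is non-increasing, so $\gamma$ is continuous. Comparing eigenvalue by eigenvalue gives
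$$D(n)\le\gamma(n)\le\min\big\{n,\ (1+\log(1+n))D(n)\big\}.\tag{2}$$

Our bounds involve a *regression complexity* and a *search complexity*,
$$\Gamma_T=\min_{\xi\ge1}\{\xi+\gamma(T/\xi)\},\qquad \Psi_\lambda=\gamma(n_\lambda),\quad\text{where } n_\lambda=\sup\{n\ge0:n\le\lambda^2\gamma(n)\}.$$
The second definition is used for all $\lambda>0$, with $\Psi_\lambda=\infty$ if $n_\lambda=\infty$. Every finite $n\le n_\lambda$ satisfies $n\le\lambda^2\gamma(n)$, with equality at $n=n_\lambda$.

Finally, let $\Lambda\in[0,\infty]$ be the logarithm of the least number of sets of diameter at most $1/(\lambda T)$ that cover $\mathcal X$, with distances measured by $\|\phi(x)-\phi(x')\|_{\mathcal H}$.

## 4 Lower Bounds

The lower bounds use a single known reference policy, $\rho_t=\rho$ for all $t$. They are proved in Appendix A.

**Theorem 1.** *(General Lower Bound)* Let $D(n)\ge16$. There is a finitely supported $\rho$ for which every algorithm satisfies the following:

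- $\sup_f\mathbb E[R_T]\ge c\lambda\min\{D(n),\,T/n,\,T/\lambda^2\}$.
- If $n\le T$ and $\lambda^2D(n)\ge3072\,n\log^2D(n)$, then $\sup_f\mathbb E[R_T]\ge c\sqrt{nD(n)}$.

The first bound comes from many small perturbations, and the second from one hidden peak. Ignoring logarithms, the relevant choices of $n$ are as follows:

- Solving $n\gamma(n)=T$ gives $\min\{\lambda\Gamma_T,T/\lambda\}$.
- If $n_\lambda\le T$, taking $n\approx n_\lambda$ gives $\lambda\Psi_\lambda$.
- If $n_\lambda>T$, taking $n=T$ gives $\sqrt{T\gamma(T)}$.

For the kernels of Table 1, the reference policy can be made explicit. In the Matérn case it is the uniform distribution, so the penalty is ordinary entropy regularization.

**Theorem 2.** *(Matérn and Linear Lower Bounds)* Every algorithm satisfies the following:

- For the Matérn-$\nu$ kernel on $[0,1]^d$ with any $\nu>0$, uniform $\rho$, and $T\ge C$,
$$\sup_f\mathbb E[R_T]\ge c\min\Big\{\lambda T^{\frac d{2\nu+2d}}+\Big(\frac{\lambda}{\log 2\lambda}\Big)^{1+\frac d\nu},\ T^{\frac{\nu+d}{2\nu+d}}\Big\}.$$
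- For the linear kernel on the unit ball of $\mathbb R^d$, with $\rho$ uniform on $\{\pm d^{-1/2}\}^d$ and $T\ge d^2$,
$$\sup_f\mathbb E[R_T]\ge c\,d\min\{\lambda,\sqrt T\}.$$

## 5 Upper Bounds

For a data set with kernel matrix $\mathbf K$, outputs $\mathbf y$ and kernel vector $\mathbf k(x)$, the posterior mean and variance with parameter $\xi$ are
$$\mu(x)=\mathbf k(x)^\top(\mathbf K+\xi I)^{-1}\mathbf y,\qquad\sigma^2(x)=k(x,x)-\mathbf k(x)^\top(\mathbf K+\xi I)^{-1}\mathbf k(x).\tag{3}$$
Let $\xi_*$ attain the minimum in $\Gamma_T$, and let $L=\lceil\log_2(2\lambda)\rceil$. For $0\le\ell\le L$, set
$$\Delta_\ell=2^{-\ell},\qquad a_\ell=\lambda\Delta_\ell,\qquad b_\ell=6a_\ell+\iota,\qquad\xi_\ell=\iota+\min\{a_\ell,\Lambda\}.$$
Then $\frac14<a_L\le\frac12$ and $L\le\min\{2\lambda,\iota\}$.

---

**Algorithm 1: Layered search with clipped refinement**

Start with empty data sets $S_1,\dots,S_L$. In round $t$:

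1. Set $A_0=\mathcal X$ and $q_0=\rho_t$.
2. For $\ell=1,\dots,L$:
   - Compute $\mu_\ell,\sigma_\ell$ from $S_\ell$ with parameter $\xi_\ell$, and clip $\mu_\ell$ to $[-1,1]$.
   - Let $U_\ell=\{x\in A_{\ell-1}:\sigma_\ell(x)>\Delta_\ell\}$.
   - *(Search)* If $q_{\ell-1}(U_\ell)\ge e^{-3b_{\ell-1}}$, play $\pi_t=q_{\ell-1}(\cdot\mid U_\ell)$, add $(x_t,y_t)$ to $S_\ell$, and end the round.
   - Otherwise, set $A_\ell=A_{\ell-1}\setminus U_\ell$ and $q_\ell\propto e^{\lambda\mu_\ell}\mathbf 1_{A_\ell}\rho_t$.
3. *(Refinement)* Compute the posterior mean $\hat\mu_t$ from all earlier rounds with parameter $\xi_*$. Let $h(x)$ be $\hat\mu_t(x)$ clipped to $[\mu_L(x)-\frac1\lambda,\mu_L(x)+\frac1\lambda]$. Play $\pi_t\propto e^{\lambda h}\mathbf 1_{A_L}\rho_t$.

---

Playing a single uncertain point can have infinite KL cost. The algorithm instead conditions its current Gibbs distribution on the whole uncertain set. If that set has enough mass, the conditioning is cheap. If it does not, then it is also negligible under $\pi_t^*$ and can be discarded for this round.

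The choice of $\xi_\ell$ is what saves the factor of $d$ for linear rewards. It controls an exponential moment of the error under $\pi_t^*$, which is all that the two cases above require. A confidence band valid at every action would need $\xi_\ell$ of order $\Lambda$.

**Theorem 3.** *(General Upper Bound)* For every kernel, every $\|f\|_{\mathcal H}\le1$, and every sequence $(\rho_t)$, Algorithm 1 satisfies both of the following:

- $\mathbb E[R_T]\le C\lambda\big(\Gamma_T+\iota^2\Psi_{6\lambda}\big)$.
- $\mathbb E[R_T]\le C\iota\sqrt{(\iota+\Lambda)\,T\,(1+\gamma(T))}$.

The first bound contains no covering number and no property of the reference policies. To compare with Theorem 1, define
$$\Phi(T,\lambda)=\min\big\{\lambda(\Gamma_T+\Psi_\lambda),\ \sqrt{T\gamma(T)}\big\}.$$

**Corollary 1.** *(Minimax Regret for General Kernels)* If $\Gamma_T\ge32\iota$, then
$$c\,\iota^{-2}\,\Phi(T,\lambda/\iota^2)\ \le\ R^*\ \le\ C\iota^2\sqrt{1+\Lambda}\;\Phi(T,6\lambda).$$
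If $T\ge n_{6\lambda}$, the factor $\sqrt{1+\Lambda}$ can be omitted.

**Corollary 2.** *(Matérn and Linear Upper Bounds)*

- For the Matérn-$\nu$ kernel on $[0,1]^d$,
$$R^*\le C\min\big\{\lambda T^{\frac d{2\nu+2d}}+\iota^2\lambda^{1+\frac d\nu},\ \iota^{3/2}T^{\frac{\nu+d}{2\nu+d}}\big\}.$$
- For the linear kernel on the unit ball of $\mathbb R^d$, $\ R^*\le C\iota^3d\min\{\lambda,\sqrt T\}$.

Corollary 2 and Theorem 2 give Table 1. We comment on the qualifications in Corollary 1:

- The condition $\Gamma_T\ge32\iota$ excludes kernels of very small rank, such as the constant kernel, whose regret is zero. It holds for large $T$ whenever $\mathcal H$ is infinite-dimensional and $\lambda$ is polynomial in $T$.
- The two sides evaluate $\Phi$ at values of $\lambda$ that differ by a logarithmic factor. This costs only logarithmic factors in the regret when $\Psi_{2\lambda}=O(1+\Psi_\lambda)$. For other kernels it may cost more.
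- At short horizons, $\gamma$ alone cannot determine the regret. The linear kernel has $\gamma(n)=d\log(1+n/d)$ both on the standard basis and on the unit ball. For $\lambda=T\ge d^2$, the minimax regret is $\tilde O(\sqrt{dT})$ on the basis by Theorem 3, and $\Omega(d\sqrt T)$ on the ball by Theorem 2.

## 6 Conclusion

We have shown that KL-regularized regret in an RKHS consists of a regression cost that depends on the horizon and a search cost that depends on the regularization, capped by the unregularized rate. This settles the Matérn and linear cases up to logarithmic factors. The exact logarithmic factors remain open, as does the case of reference policies chosen in response to past observations. Our results are statistical: Algorithm 1 needs to integrate and sample Gibbs distributions, which may be expensive when $\rho_t$ has a large support.

# Appendix

## A Proofs of Lower Bounds

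### A.1 Function Class Construction

We call $g_1,\dots,g_m\in\mathcal H$ an *$(m,n,\alpha)$-family* for $\rho$ if $m\ge2$ and the following hold:

1. There are disjoint sets $E_1,\dots,E_m$ with $0\le g_i\le\mathbf 1_{E_i}$ almost surely under $\rho$.
2. The $g_i$ all have the same law under $\rho$, and $\rho(g_i=1)\ge\alpha/m$.
3. $\|\sum_i v_ig_i\|_{\mathcal H}^2\le\frac nm\|v\|_2^2$ for all $v\in\mathbb R^m$.

For a general kernel, we obtain such a family from the restricted invertibility theorem of Bourgain and Tzafriri (1987), in the following form.

**Lemma 1.** *(Spielman and Srivastava 2012, with $\epsilon=\frac12$)* If $M$ is an $N\times N$ matrix with $0\preceq M\preceq I$, then $M$ has a principal submatrix of size $\lfloor\operatorname{tr}M/4\rfloor$ whose eigenvalues are all at least $\operatorname{tr}M/(4N)$.

**Lemma 2.** If $D(n)\ge16$, then some finitely supported $\rho$ has an $(m,n,1)$-family with $m=\lfloor D(n)/8\rfloor\ge D(n)/12$.

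*Proof.* Choose $N$ points for which $M=\frac nN\mathbf K(I+\frac nN\mathbf K)^{-1}$ has trace at least $D(n)/2$. Since $M\preceq\frac nN\mathbf K$, Lemma 1 gives points $x^1,\dots,x^m$ whose kernel matrix $\mathbf G$ satisfies $\mathbf G\succeq\frac mnI$. Let $\rho$ be uniform on these points, let $E_i=\{x^i\}$, and let $g_i=\sum_j(\mathbf G^{-1})_{ij}\phi(x^j)$. Then $g_i(x^j)=\mathbf 1\{i=j\}$ and $\|\sum_iv_ig_i\|_{\mathcal H}^2=v^\top\mathbf G^{-1}v\le\frac nm\|v\|_2^2$. ∎

For the Matérn kernel we use disjoint bumps, as in Bull (2011). The square-sum bound on their norm is of the type used by Cai, Lam, and Scarlett (2023) and Cai and Scarlett (2024).

**Lemma 3.** For the Matérn-$\nu$ kernel, there is a constant $C_0\ge1$ such that for every integer $j\ge2$, the uniform distribution on $[0,1]^d$ has a $(j^d,\,C_0j^{2\nu+d},\,2^{-d})$-family.

*Proof.* Fix a smooth $g:\mathbb R^d\to[0,1]$ that is supported in $(0,1)^d$ and equals $1$ on $[\frac14,\frac34]^d$. Let $g_i$ be its rescaled copies on the $j^d$ cells of side $1/j$. Properties 1 and 2 are immediate.

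Let $G=\sum_iv_ig_i$. The supports are disjoint, so the Sobolev norms satisfy $\|G\|_{H^s(\mathbb R^d)}^2\le C_s\, j^{2s-d}\|v\|_2^2$ for every integer $s\ge0$. Hölder's inequality in the Fourier domain extends this to all real $s\ge0$. The Matérn norm is at most a constant times the $H^{\nu+d/2}(\mathbb R^d)$ norm, which gives property 3. ∎

### A.2 Two Testing Arguments

We may assume that $\pi_t\ll\rho$ almost surely under every $f$, since otherwise the worst-case regret is infinite. Let $P_f$ be the law of the interaction, including the algorithm's internal randomness. The chain rule gives
$$\mathrm{KL}(P_f\|P_{f'})=\tfrac12\,\mathbb E_f\sum_t\big(f(x_t)-f'(x_t)\big)^2.\tag{4}$$
For $\omega\in\{\pm1\}^p$, let $\omega^i$ denote $\omega$ with coordinate $i$ flipped. The next lemma is Assouad's argument.

**Lemma 4.** Let $(f_\omega)$ lie in the unit ball of $\mathcal H$, with optimal policies $\pi^*_\omega$ and interaction laws $P_\omega$. Suppose that for all $\pi\ll\rho$ and all $\omega$,
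$$\mathrm{KL}(\pi\|\pi_\omega^*)\ge\sum_{i=1}^pH_i(\pi,\omega_i),\qquad H_i\ge0,\qquad H_i(\pi,1)+H_i(\pi,-1)\ge\kappa,$$
and that $\frac1p\sum_i\mathrm{TV}(P_\omega,P_{\omega^i})\le\frac12$. Then $\max_\omega\mathbb E_\omega[R_T]\ge Tp\kappa/(4\lambda)$.

*Proof.* Integrating against the minimum of the two laws gives
$$\mathbb E_\omega H_i(\pi_t,\omega_i)+\mathbb E_{\omega^i}H_i(\pi_t,-\omega_i)\ge\kappa\big(1-\mathrm{TV}(P_\omega,P_{\omega^i})\big).$$
Sum over $i$ and $t$, average over $\omega$, and use (1). ∎

**Lemma 5.** If $\rho$ has an $(m,n,\alpha)$-family, then every algorithm satisfies the following:

(a) $\sup_f\mathbb E[R_T]\ge c\alpha\lambda\min\{m,T/n,T/\lambda^2\}$.

(b) If $1\le n\le T$ and $\lambda\sqrt{m/n}\ge16\log(m/\alpha)$, then $\sup_f\mathbb E[R_T]\ge\sqrt{mn}/32$.

*Proof of (a).* Let $p=\lfloor m/2\rfloor\ge m/3$ and $\delta^2=\min\{\frac p{4T},\frac1n,\frac1{\lambda^2}\}$, and set
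$$f_\omega=\delta\sum_{i=1}^p\omega_i(g_{2i-1}-g_{2i}).$$
Property 3 gives $\|f_\omega\|_{\mathcal H}^2\le n\delta^2\le1$. By properties 1 and 2, $Z=\int e^{\lambda f_\omega}d\rho$ does not depend on $\omega$, and $Z\le e$.

The KL divergence dominates the squared $L^2$ distance between root densities. Lemma 4 therefore applies with
$$H_i(\pi,\pm1)=\int_{\{g_{2i-1}=1\}}\Big(\sqrt{d\pi/d\rho}-e^{\pm\lambda\delta/2}/\sqrt Z\Big)^2d\rho .$$
Using $(s-u)^2+(s-v)^2\ge\frac12(u-v)^2$ and $e^{\lambda\delta/2}-e^{-\lambda\delta/2}\ge\lambda\delta$, we may take $\kappa=\alpha\lambda^2\delta^2/(2em)$.

To check the condition on total variation, let $N_i$ count the rounds with $x_t\in E_{2i-1}\cup E_{2i}$. By (4) and Pinsker's inequality, $\mathrm{TV}(P_\omega,P_{\omega^i})\le\delta\sqrt{\mathbb E_\omega N_i}$. The average over $i$ is at most $\delta\sqrt{T/p}\le\frac12$. The resulting lower bound is $\alpha\lambda T\delta^2/(24e)$.

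*Proof of (b).* Let $\Delta=\frac12\sqrt{m/n}$ and $f_i=\Delta g_i$, so that $\|f_i\|_{\mathcal H}\le\frac12$. Under $f_i$, the optimal value is at least $\Delta-\frac1\lambda\log(m/\alpha)\ge\frac78\Delta$, while $J_t(\pi_t)\le\Delta\pi_t(E_i)$.

Let $\tau=\lfloor n\rfloor\ge n/2$, and let $N_i$ now count the rounds $t\le\tau$ with $x_t\in E_i$. Every term of (1) is non-negative, so
$$\mathbb E_{f_i}[R_T]\ge\Delta\big(\tfrac78\tau-\mathbb E_{f_i}N_i\big).$$
We compare with $f=0$ over the first $\tau$ rounds. By (4) and Pinsker's inequality, $\mathbb E_{f_i}N_i\le\mathbb E_0N_i+\frac{\tau\Delta}2\sqrt{\mathbb E_0N_i}$. The average over $i$ is at most $\frac\tau m+\frac{\tau\Delta}{2}\sqrt{\tau/m}\le\frac34\tau$. Hence some $f_i$ has regret at least $\Delta\tau/8\ge\sqrt{mn}/32$. ∎

### A.3 Proofs of Theorem 1 and Theorem 2

**General kernels.** Apply Lemma 5 to the family of Lemma 2. For the second bound, note that $n\ge D(n)\ge1$ and $\lambda^2m/n\ge\lambda^2D(n)/(12n)\ge256\log^2m$. This proves Theorem 1.

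**Matérn kernels.** Apply Lemma 5(a) to the family of Lemma 3 with $j=\lceil2T^{1/(2\nu+2d)}\rceil$. This gives the lower bound
$$c\min\{\lambda T^{\frac d{2\nu+2d}},\,T/\lambda\}.\tag{5}$$
Next take $j=\lfloor c_0\min\{T^{1/(2\nu+d)},(\lambda/\log2\lambda)^{1/\nu}\}\rfloor$ for a small constant $c_0$. If $j\ge2$, then $C_0j^{2\nu+d}\le T$ and $\lambda j^{-\nu}/\sqrt{C_0}\ge16d\log(2j)$. Lemma 5(b) then gives the lower bound
$$c\min\big\{T^{\frac{\nu+d}{2\nu+d}},\,(\lambda/\log2\lambda)^{1+\frac d\nu}\big\}.\tag{6}$$
If $j<2$ and $T\ge C$, then $\lambda$ is bounded by a constant, and (6) follows from (5).

When $\lambda\le T^{\frac{2\nu+d}{4\nu+4d}}$, the first term attains the minimum in (5), and averaging (5) and (6) gives the claim. For larger $\lambda$, the bound (6) is already of order $T^{\frac{\nu+d}{2\nu+d}}$, because $\frac{2\nu+d}{4\nu+4d}>\frac\nu{2\nu+d}$.

**Linear kernels.** We use the standard hypercube instances (Lattimore and Szepesvári 2020, Ch. 24). Let $\delta=1/(2\sqrt T)$ and $f_\omega(x)=\delta\sqrt d\,\langle\omega,x\rangle$, which has norm $\delta d\le1$. Under $\pi^*_\omega$, the signs $s_i$ of the coordinates are independent, with probabilities $e^{\lambda\delta\omega_is_i}/(2\cosh\lambda\delta)$.

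The KL divergence to a product measure is at least the sum of the marginal divergences, which we take as the $H_i$. A sign has entropy at most $\log2$, so
$$H_i(\pi,1)+H_i(\pi,-1)\ge2\log\cosh(\lambda\delta)\ge c\min\{\lambda^2\delta^2,\lambda\delta\}.$$
By (4), $\mathrm{KL}(P_\omega\|P_{\omega^i})=2\delta^2T=\frac12$, so each total variation distance is at most $\frac12$. Lemma 4 with $p=d$ completes the proof. ∎

## B Proofs of Upper Bounds

### B.1 Properties of the Posterior

Fix a data set with inputs $x_1,\dots,x_N$, noise vector $\mathbf z$ and parameter $\xi$. Let $w(x)=(\mathbf K+\xi I)^{-1}\mathbf k(x)$. Expanding the square gives the identity
$$\sigma^2(x)=\Big\|\phi(x)-\sum_iw_i(x)\phi(x_i)\Big\|_{\mathcal H}^2+\xi\|w(x)\|_2^2$$
of Vakili et al. (2021). Consequently,
$$|\mu(x)-f(x)|\le\sigma(x)+|\langle w(x),\mathbf z\rangle|,\qquad\|w(x)\|_2^2\le\sigma^2(x)/\xi.\tag{7}$$
The linear map taking $\phi(x)$ to $w(x)$ has singular values of the form $s/(s^2+\xi)$. Hence, for $\xi\ge1$,
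$$\|w(x)-w(x')\|_2\le\tfrac12\|\phi(x)-\phi(x')\|_{\mathcal H}.\tag{8}$$
Let $\sigma^2_{(i)}$ be the posterior variance at $x_i$ given the earlier inputs. Taking successive Schur complements gives
$$\sum_{i=1}^N\log\big(1+\sigma^2_{(i)}/\xi\big)=\log\det(I+\mathbf K/\xi)\le\gamma(N/\xi).\tag{9}$$

In the next lemma, $\hat\mu_t$ is defined for every round, whether or not the algorithm uses it.

**Lemma 6.** *(Online Regression)* $\ \mathbb E\sum_{t=1}^T(\hat\mu_t(x_t)-f(x_t))^2\le2\Gamma_T$.

*Proof.* Let $v_t=\sigma^2_{(t)}/\xi_*\le1$. For any sequence of data, the ridge regression identity of Zhdanov and Kalnishkan (2013) states that
$$\sum_t\frac{(y_t-\hat\mu_t(x_t))^2}{1+v_t}=\min_{g\in\mathcal H}\Big\{\sum_t(y_t-g(x_t))^2+\xi_*\|g\|_{\mathcal H}^2\Big\}.$$
The right side is at most $\sum_tz_t^2+\xi_*$. Since $z_t$ is independent of $x_t$ and the past, taking expectations gives
$$\mathbb E\sum_t\frac{(\hat\mu_t(x_t)-f(x_t))^2}{1+v_t}\le\xi_*+\mathbb E\sum_t\frac{v_t}{1+v_t}\le\xi_*+\gamma(T/\xi_*).$$
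The last step uses $\frac v{1+v}\le\log(1+v)$ and (9). The claim follows from $1+v_t\le2$. ∎

### B.2 Exponential Moments of the Residual

Fix a round $t$, and write $\pi^*=\pi^*_t$, which is deterministic. Using the data sets at the start of the round, define
$$r_\ell=\lambda(\mu_\ell-f),\qquad G_\ell=\{x\in\mathcal X:\sigma_\ell(x)\le\Delta_\ell\},$$
with $\mu_0=0$ and $G_0=\mathcal X$. Note that $A_\ell\subseteq G_\ell$ whenever $A_\ell$ is defined. Let $\varepsilon=e^{-\iota/4}=(2\lambda T)^{-3}$, so that $4Le^{-\iota}\le\varepsilon$.

The following lemma integrates a moment generating function against a fixed measure, as in PAC-Bayesian analysis (Catoni 2007).

**Lemma 7.** There is an event $\mathcal E_t$ of probability at least $1-16\varepsilon$ on which
$$\int_{G_\ell}e^{2|r_\ell|}d\pi^*\le e^{b_\ell}\quad(0\le\ell\le L),\tag{10}$$
$$\int_{G_L}e^{2|r_L|}\mathbf 1\{|r_L|>1\}\,d\pi^*\le\varepsilon.\tag{11}$$

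*Proof.* For $\ell=0$, (10) follows from $|f|\le1$. Fix $\ell\ge1$.

**Independence.** We may realize the interaction as follows. Each action is a function of the current policy and a fresh uniform variable. Each layer has its own i.i.d. Gaussian sequence, and the $i$-th point added to the layer receives the $i$-th entry as its noise. Refinement rounds use a further sequence. Let $\mathcal F_\ell$ be generated by all the uniform variables and the sequences of layers $1,\dots,\ell-1$.

Whether a round ends at a layer $j\le\ell$, and the policy played if it does, depend only on the reference policy, on $S_1,\dots,S_{j-1}$, and on the inputs of $S_j$. Other rounds leave $S_1,\dots,S_\ell$ unchanged. By induction over rounds, $S_1,\dots,S_{\ell-1}$ and the inputs of $S_\ell$ are $\mathcal F_\ell$-measurable.

We now condition on $\mathcal F_\ell$. The set $G_\ell$ is then fixed, and the noise vector $\mathbf z$ of $S_\ell$ is standard Gaussian. Clipping cannot increase the error, so (7) gives, for $x\in G_\ell$,
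$$|r_\ell(x)|\le a_\ell+|W(x)|,$$
where $W(x)=\lambda\langle w(x),\mathbf z\rangle$ is a centered Gaussian with variance at most $a_\ell^2/\xi_\ell$.

**Proof of (10) when $a_\ell\le\Lambda$.** Here $\xi_\ell\ge a_\ell$, so the variance is at most $a_\ell$. Hence $\mathbb Ee^{2|r_\ell(x)|}\le2e^{4a_\ell}$ on $G_\ell$. By Fubini's theorem and Markov's inequality, (10) fails with probability at most $2e^{-\iota}$.

**Proof of (10) when $a_\ell>\Lambda$.** Here $\xi_\ell=\iota+\Lambda$. Choose one point of $G_\ell$ from each covering set that meets $G_\ell$. With probability at least $1-2e^{\Lambda-2\xi_\ell}\ge1-2e^{-\iota}$, we have $|W|\le2a_\ell$ at all the chosen points.

With probability at least $1-2Te^{-\iota^2/2}\ge1-2e^{-\iota}$, we also have $\|\mathbf z\|_\infty\le\iota$. By (8), $W$ then varies by at most $\|\mathbf z\|_2/(2T)\le\iota/2$ on each covering set. On both events, $2|r_\ell|\le6a_\ell+\iota=b_\ell$ throughout $G_\ell$.

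**Proof of (11).** On $G_L$ we have $|r_L|\le\frac12+|W|$, and $W$ has variance at most $1/(4\iota)$. Therefore
$$\mathbb E\big[e^{2|r_L|}\mathbf 1\{|r_L|>1\}\big]\le\mathbb E\,e^{2+2\iota(|W|-1/2)}\le2e^{2-\iota/2}\le15\varepsilon^2.$$
By Fubini's theorem and Markov's inequality, (11) fails with probability at most $15\varepsilon$.

The total failure probability is at most $4Le^{-\iota}+15\varepsilon\le16\varepsilon$. ∎

### B.3 Regret of a Single Round

**Lemma 8.** *(Change of Measure)* Suppose that $\pi^*(A)\ge\frac12$ and $\int_Ae^{2|r|}d\pi^*\le e^b$. Let $q\propto e^r\mathbf 1_A\pi^*$ be a probability measure. Then every measurable $U\subseteq A$ satisfies $\pi^*(U)^2\le e^bq(U)$. If $q(U)>0$, then also
$$\mathrm{KL}\big(q(\cdot\mid U)\,\|\,\pi^*\big)\le2b+2\log\frac4{q(U)}.$$

*Proof.* Let $Z=\int_Ae^rd\pi^*$. By Cauchy–Schwarz, both $Z$ and $\int_Ae^{-r}d\pi^*$ are at most $e^{b/2}$, and
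$$\pi^*(U)^2\le\int_Ue^rd\pi^*\int_Ue^{-r}d\pi^*\le Zq(U)\,e^{b/2}.$$
This proves the first claim. Taking $U=A$ also gives $Z\ge e^{-b/2}/4$.

The density of $q(\cdot\mid U)$ with respect to $\pi^*$ is $e^r\mathbf 1_U/(Zq(U))$. By Jensen's inequality, the KL divergence is at most the logarithm of the second moment of this density, which is at most $b-2\log(Zq(U))$. ∎

**Lemma 9.** Algorithm 1 is well defined and always satisfies $\mathrm{KL}(\pi_t\|\pi^*)\le C\lambda\iota$. On $\mathcal E_t$, the following also hold:

(a) In a search round of layer $\ell$, $\ \mathrm{KL}(\pi_t\|\pi^*)\le108(a_\ell+\iota)$.

(b) In a refinement round, $\ \mathrm{KL}(\pi_t\|\pi^*)\le2\int\min\{4,\lambda^2(\hat\mu_t-f)^2\}\,d\pi_t+C\varepsilon$.

*Proof.* **Worst-case bound.** Since $|\mu_{\ell-1}|\le1$, every $E\subseteq A_{\ell-1}$ satisfies
$$\rho_t(E)\ge e^{-2\lambda}\,q_{\ell-1}(E)\,\rho_t(A_{\ell-1}).$$
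If the round passes layer $\ell$, then $q_{\ell-1}(A_\ell)\ge\frac12$, and by induction $\rho_t(A_\ell)\ge e^{-3\lambda\ell}>0$. If it ends at layer $\ell$, then $\rho_t(U_\ell)\ge e^{-3\lambda\ell-3b_0}$.

In all cases, $\pi_t\propto e^{\lambda g}\mathbf 1_E\rho_t$ for some $|g|\le2$ and some $E$ with $\rho_t(E)\ge e^{-3\lambda L-3b_0}$. Thus $\log(d\pi_t/d\pi^*)\le6\lambda+3\lambda L+3b_0\le C\lambda\iota$.

**Discarded mass.** From now on we work on $\mathcal E_t$. We claim that $\pi^*(A_\ell)\ge1-\ell e^{-\iota}\ge\frac12$ whenever $A_\ell$ is defined. This is clear for $\ell=0$.

Suppose it holds for $\ell-1$. Since $q_{\ell-1}\propto e^{r_{\ell-1}}\mathbf 1_{A_{\ell-1}}\pi^*$, the bound (10) lets us apply Lemma 8 with $b=b_{\ell-1}$. If the round passes layer $\ell$, then $q_{\ell-1}(U_\ell)<e^{-3b_{\ell-1}}$, and so $\pi^*(U_\ell)\le e^{-b_{\ell-1}}\le e^{-\iota}$. This proves the claim.

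**Proof of (a).** Here $q_{\ell-1}(U_\ell)\ge e^{-3b_{\ell-1}}$. Lemma 8 bounds the divergence by $8b_{\ell-1}+\log16\le9b_{\ell-1}=9(12a_\ell+\iota)$.

**Proof of (b).** Let $u=\lambda(h-f)$ and $Z=\int_{A_L}e^ud\pi^*$. Then $\pi_t=e^u\mathbf 1_{A_L}\pi^*/Z$ and $\int e^{-u}d\pi_t=\pi^*(A_L)/Z$. Write $\psi(u)=e^{-u}-1+u$. Using $\log s\le s-1$ and $-\log\pi^*(A_L)\le2Le^{-\iota}\le\varepsilon$, we obtain
$$\mathrm{KL}(\pi_t\|\pi^*)=\int u\,d\pi_t+\log\int e^{-u}d\pi_t-\log\pi^*(A_L)\le\int\psi(u)\,d\pi_t+\varepsilon.$$

Let $F=\{x\in A_L:|r_L(x)|>1\}$. On $A_L\setminus F$, the value $f(x)$ lies in the clipping interval, so $|u|\le\min\{2,\lambda|\hat\mu_t-f|\}$. Since $\psi(u)\le2u^2$ for $|u|\le2$, this set contributes at most the integral term in (b).

For the contribution of $F$, first note that $\pi^*(F)\le\varepsilon$ by (11). Hence $Z\ge e^{-2}\pi^*(A_L\setminus F)\ge e^{-2}/4$. Next, $|u|\le|r_L|+1$ and $\psi(u)e^u=1-e^u+ue^u\le e^{2|u|}$. Applying (11) again gives
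$$\int_F\psi(u)\,d\pi_t\le\frac{e^2}Z\int_Fe^{2|r_L|}d\pi^*\le4e^4\varepsilon.\qquad∎$$

### B.4 Proof of Theorem 3

Let $N_\ell$ be the final size of $S_\ell$. The failure events and the terms $C\varepsilon$ contribute $O(T\varepsilon\iota)=O(1)$ to the expected regret. Combining (1) with Lemmas 6, 7 and 9, and using $x_t\sim\pi_t$, we obtain
$$\mathbb E[R_T]\le108\sum_{\ell=1}^L\mathbb E[N_\ell]\,\Delta_\ell\Big(1+\frac\iota{a_\ell}\Big)+\min\Big\{\frac{8T}\lambda,\,4\lambda\Gamma_T\Big\}+C.\tag{12}$$

We bound $N_\ell$ by the counting argument used for lenient regret (Cai, Gomes, and Scarlett 2021). Each point of $S_\ell$ had posterior standard deviation above $\Delta_\ell$ when it was added. By (9) and the inequality $\log(1+s)\ge s/2$ on $[0,1]$,
$$\frac{N_\ell}{\xi_\ell}\le\frac2{\Delta_\ell^2}\,\gamma\Big(\frac{N_\ell}{\xi_\ell}\Big).\tag{13}$$
The $a_\ell$ form a geometric sequence with $a_L>\frac14$, and $L\le\iota$. Therefore
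$$\sum_\ell\Big(1+\frac\iota{a_\ell}\Big)\le C\iota,\qquad\sum_\ell\Big(1+\frac\iota{a_\ell}\Big)^2\le C\iota^2.\tag{14}$$

**First bound.** Since $2/\Delta_\ell^2\le(6\lambda)^2$, inequality (13) implies $N_\ell/\xi_\ell\le n_{6\lambda}$. Thus $\gamma(N_\ell/\xi_\ell)\le\Psi_{6\lambda}$. Using (13) again with $\xi_\ell\le a_\ell+\iota$ gives
$$N_\ell\Delta_\ell\le2\lambda\Psi_{6\lambda}\Big(1+\frac\iota{a_\ell}\Big).$$
Substituting into (12) and applying (14) proves the first bound.

**Second bound.** We have $N_\ell\le T$ and $1\le\xi_\ell\le\iota+\Lambda$. By (13),
$$N_\ell\Delta_\ell\le\sqrt{T\cdot N_\ell\Delta_\ell^2}\le\sqrt{2(\iota+\Lambda)T\gamma(T)}.$$
The minimum in (12) is at most the geometric mean $\sqrt{32T\Gamma_T}$, and $\Gamma_T\le1+\gamma(T)$. Applying (14) proves the second bound. ∎

### B.5 Proof of Corollary 1

The assumption gives $\gamma(T)\ge\Gamma_T-1\ge1$, and hence $\Gamma_T\le2\gamma(T)$.

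**Upper bound.** The displayed upper bound follows from Theorem 3. If $T\ge n_{6\lambda}$, then $6\lambda\le\sqrt{T/\gamma(T)}$ and $\Psi_{6\lambda}\le\gamma(T)$. It follows that $6\lambda(\Gamma_T+\Psi_{6\lambda})\le3\Phi(T,6\lambda)$, so the first bound of Theorem 3 suffices.

**Lower bound.** By (2), $D(n)\ge\gamma(n)/\iota$ for $n\le T$. Choose $\bar n\le T$ with $\bar n\gamma(\bar n)=T$. Taking $\xi=T/\bar n$ shows that $\Gamma_T\le2\gamma(\bar n)$, so $D(\bar n)\ge\Gamma_T/(2\iota)\ge16$. The first part of Theorem 1 gives
$$R^*\ge c\min\{\lambda\Gamma_T/\iota,\ T/\lambda\}.\tag{15}$$

Let $\lambda'=\lambda/\iota^2$ and $n=\min\{T,n_{\lambda'}\}$. Since $\iota\ge12\log6$ and $\log T\le\iota/12$,
$$\lambda^2D(n)\ge\iota^3\lambda'^2\gamma(n)\ge\iota^3n\ge3072\,n\log^2T.$$
As $D(n)\le T$, the second part of Theorem 1 applies whenever $D(n)\ge16$. It then gives
$$R^*\ge c\sqrt{n\gamma(n)/\iota}.\tag{16}$$
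There are two cases:

- If $n=T$, then $D(n)\ge D(\bar n)\ge16$, and (16) proves the claim.
- If $n<T$, then $T>\lambda'^2\gamma(T)\ge\lambda'^2\Gamma_T/2$, and (15) gives $R^*\ge c\lambda'\Gamma_T/\iota^2$. This suffices unless $\Psi_{\lambda'}>\Gamma_T$. In that case $D(n)\ge\Psi_{\lambda'}/\iota\ge16$, and (16) gives $R^*\ge c\lambda'\Psi_{\lambda'}/\sqrt\iota$. ∎

### B.6 Proof of Corollary 2

**Matérn kernels.** We need the information gain without a logarithmic factor. Sharp estimates of this kind are given by Janz, Akhavan, and Tsybakov (2026); we include a short proof for completeness.

Represent $\phi(x)$ by the function $\theta\mapsto e^{i\theta\cdot x}$ in $L^2(Q)$, where the spectral measure $Q$ has density at most $C(1+|\theta|^2)^{-\nu-d/2}$. Fix an integer $s>\nu$ and divide $[0,1]^d$ into cells of side $1/j$. Approximate $e^{i\theta\cdot x}$ by zero when $|\theta|>j$, and otherwise by its Taylor polynomial in $x$ of degree $s-1$ about the center of the cell.

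These approximations lie in a subspace of dimension at most $Cj^d$. Their squared error is at most
$$C\int\min\{1,(|\theta|/j)^{2s}\}\,dQ(\theta)\le Cj^{-2\nu}.$$
Hence the eigenvalues of $\frac nN\mathbf K$ beyond the first $Cj^d$ sum to at most $Cnj^{-2\nu}$, and $D(n)\le C(j^d+nj^{-2\nu})$. Optimizing over $j$, and using $D(n)\le n$ for $n\le1$, gives $D(n)\le Cn^{\frac d{2\nu+d}}$. Differentiating the log-determinant in $n$ then yields
$$\gamma(n)\le\int_0^n\frac{D(v)}v\,dv\le Cn^{\frac d{2\nu+d}}.$$

It follows that $\Gamma_T\le CT^{\frac d{2\nu+2d}}$, $\ n_\lambda\le C\lambda^{2+d/\nu}$, and $\Psi_\lambda\le C\lambda^{d/\nu}$. The spectral representation also gives $\|\phi(x)-\phi(x')\|_{\mathcal H}^2\le C|x-x'|^{\min\{\nu,1\}}$, so $\Lambda\le C\iota$. The claim now follows from Theorem 3.

**Linear kernels.** The AM–GM inequality gives $\gamma(n)\le d\log(1+n/d)$. Since $\log(1+s)\le\sqrt s$, we have $n_\lambda\le d\lambda^4$. A volume argument gives $\Lambda\le d\log(1+4\lambda T)$. Thus each of $\gamma(T)$, $\Gamma_T$, $\Psi_{6\lambda}$ and $\Lambda$ is at most $Cd\iota$, and Theorem 3 gives the claim. ∎

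## C Further Comparison to Existing Work

- **Zhao et al. (2025).** Their bound is the product of a squared confidence radius and a sum of squared widths. Each factor is of order $d$ for linear rewards, and the corresponding product for a kernel is of order $\gamma(T)^2$. Lemma 7 removes the first factor. The refinement step reduces the second from $\gamma(T)$ to $\Gamma_T+\Psi_{6\lambda}$. For a Matérn kernel and fixed $\lambda$, the exponent of $T$ falls from $\frac{2d}{2\nu+d}$ to the optimal $\frac d{2\nu+2d}$. Their result also covers reward classes that are not RKHS balls, which ours does not.
- **Ji et al. (2026).** For the kernel $k(x,x')=\mathbf 1\{x=x'\}$ on $m$ points, Theorem 3 gives their rate $\tilde O(\min\{\lambda m,\sqrt{mT}\})$ on the unit ball, with worse logarithmic factors. For large $T$ and $\lambda$, both $\Gamma_T$ and $\Psi_\lambda$ are then $m$ up to logarithms. This is why the regression and search phases cannot be told apart for unstructured arms.
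- **Ma and Scarlett (2026).** Their lower bound concerns the unregularized problem with the whole domain available. The second part of Theorem 1 has the same form at $n=T$, but uses the reference policy to restrict the actions. Its purpose is to identify the horizon, roughly $n_\lambda$, up to which regularization gives no benefit.
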